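# Hard Lottery Tickets via Ring-LWE: Logarithmic Over-Parameterization Is Out of Reach for Efficient Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

Pensia et al. [1] proved that a random ReLU network of width logarithmic in $1/\epsilon$ can be pruned to $\epsilon$-approximate any target of a fixed size. Whether such a subnetwork can be found efficiently was left open. We show that, under the Ring-LWE assumption, it cannot. This holds at every constant depth and for every nonzero target, even when the target's weights are known.

Under subexponential Ring-LWE, polynomial-time pruning of a network of depth $L$ and width $n$ yields at most $\mathrm{poly}(L,\log n)$ bits of accuracy, although subnetworks with $\Omega(n)$ bits exist. We give an algorithm that matches this bound up to the polynomial. The lower bound follows from a general theorem: given random real numbers, no efficient algorithm finds a nonconstant low-degree polynomial with small integer coefficients whose value at them is very close to a prescribed number. We also construct initializations that are computationally indistinguishable from the uniform one, yet contain no highly accurate ticket for most target weights.

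## 1 Introduction

The lottery ticket hypothesis of Frankle and Carbin [2] and the experiments of Ramanujan et al. [3] suggest that a network can be trained by deleting some of its random weights. Malach et al. [4] proved this *strong* lottery ticket hypothesis at width polynomial in $1/\epsilon$, where $\epsilon$ is the approximation error. Pensia et al. [1] and Orseau et al. [5] reduced the dependence to logarithmic. For standard initializations the logarithm comes from Lueker's theorem on random SubsetSum [6], which has since become the main tool in the area [7, 8].

These are existence theorems, and the practical appeal of pruning depends on finding the subnetwork [9]. The construction in [1] searches exponentially many subsets for every weight, and carrying it out for one small MNIST network took 21.5 hours on 36 cores. But this is only one construction. A deeper network offers many other ways to combine its weights, and one of them might avoid SubsetSum altogether. We therefore ask:

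> *How much over-parameterization does a polynomial-time algorithm need in order to prune a random network to a given target?*

At a fixed input, a pruned ReLU network outputs a sum, over active paths, of products of weights. Its output is thus a polynomial in the weights, of degree equal to the depth. Lottery tickets exist because the exponentially many available polynomials take exponentially many different values. Our plan is to replace the weights by numbers that look random to the algorithm, but at which all these polynomials take few values. The algorithm cannot notice the change, so it must find a ticket that is no longer there.

The obvious choice is to use small integer combinations of $r$ hidden real numbers. This controls sums of weights but not products. Products of $L$ weights have about $r^L$ integer coordinates, while lattice reduction detects the structure from roughly $r^2$ digits. Instead we build the weights from a ring of algebraic integers, where multiplication does not increase the rank. The main step is to turn a Ring-LWE sample into a single real number in a way that respects this multiplication.

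**Our Contributions:** We prove that the logarithmic width of [1] cannot be exploited efficiently.

**Theorem 1** (informal). *Assume Ring-LWE. Fix any constant depth and any nonzero target. No polynomial-time algorithm prunes a random network of width $\mathrm{polylog}(1/\epsilon)$ to error $\epsilon$. Under subexponential Ring-LWE, polynomial-time pruning at depth $L$ and width $n$ requires $L\log n\ge \log^{\Omega(1)}(1/\epsilon)$.*

The target may be as simple as $x\mapsto x$. The theorem follows from a statement that does not mention networks.

**Theorem 2** (informal). *Assume subexponential Ring-LWE and fix a real number $w$. Suppose a polynomial-time algorithm sees $N$ random reals $\mathbf X$ and then chooses a nonconstant integer polynomial $P$ of degree $k$, whose coefficients have total size $N^{O(k)}$. Then with high probability $|P(\mathbf X)-w|\ge 2^{-\mathrm{poly}(k,\log N)}$.*

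The dependence on depth and on the logarithm of the width is correct up to the polynomial.

**Theorem 3** (informal). *For a target of fixed size, polynomial-time pruning succeeds once $L\log^2 n\gtrsim\log(1/\epsilon)$ and $n\gtrsim\log^3(1/\epsilon)$.*

Malach et al. [4] observed that pruning to fit worst-case *data* inherits the hardness of learning. In our setting there is nothing to learn, and the instance is just the random initialization. Ferré et al. [10] prove a lower bound for neuron pruning, which concerns existence rather than computation.

The closest earlier work is on number partitioning, a degree-one case of Theorem 2. Karmarkar and Karp [11] achieve error $2^{-\Theta(\log^2N)}$ there, and Gamarnik and Kızıldağ [12] give obstructions for stable algorithms. Vafa and Vaikuntanathan [13] rule out error $2^{-\log^{3+c}N}$, for any $c>0$, under a subexponential assumption on general lattices. We reach the same exponent at every fixed degree, using a ring assumption.

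A modular analogue of our polynomial problem is vanishing SIS, introduced by Cini et al. [14] and related to NTRU by Jyrkinen and Lai [15]. Switching to an indistinguishable instance with a small image is the idea behind lossy functions [16]. To our knowledge, neither Theorem 2 nor a computational lower bound for pruning weights to a known target at arbitrary depth was available before.

**Notation.** Vectors and matrices are bold, logarithms are in base two, and $U[a,b]$ is the uniform distribution. The *length* of a polynomial is the sum of the absolute values of its coefficients. The letter $C$ denotes a constant that can change between occurrences.

## 2 Preliminaries and Setup

Let $\sigma$ be the ReLU. A *random network of depth $L$ and width at most $n$* is
$$g(\mathbf x)=\mathbf M_L\,\sigma(\mathbf M_{L-1}\cdots\sigma(\mathbf M_1\mathbf x)),$$
where all dimensions are at most $n$ and all weights are independent samples from $U[-1,1]$. A subnetwork $\hat g$ is obtained by setting any set of weights to zero. It is an *$\epsilon$-ticket* for $f$ if
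$$\sup_{\|\mathbf x\|\le1}\|f(\mathbf x)-\hat g(\mathbf x)\|\le\epsilon .$$

As in [1], $\mathcal F$ is the class of bias-free ReLU networks of depth $l$ and width at most $d$ whose matrices have spectral norm at most $1$. The main theorem of [1] says that a random network of depth $2l$ and width $Cd\log(dl/\min\{\epsilon,\delta\})$ contains an $\epsilon$-ticket for every $f\in\mathcal F$, with probability at least $1-\delta$.

In lower bounds, an *algorithm of size $T$* is a randomized Boolean circuit with at most $T$ gates that has access to the first $T$ binary digits of each real input. It may depend on the target in any way. This includes all time-$T$ algorithms, up to a polynomial change in $T$.

**Ring-LWE.** Let $D\ge4$ be a power of two, $R=\mathbb Z[\xi]/(\xi^D+1)$ and $R_q=R/qR$. Call an element of $R$ *short* if its coefficients are at most $D^2$ in absolute value. Fix efficiently samplable distributions $\chi=\chi_D$ on short elements, for example rounded and truncated Gaussians of standard deviation $D$.

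The problem $\mathrm{RLWE}(D,q)$ is to distinguish $(a,as+e)$ from a uniform element of $R_q^2$, where $a$ is uniform in $R_q$ and $s,e\sim\chi$. We call it *$S$-hard* if no circuit of size at most $S$ has advantage at least $1/S$. We use two standard forms of the assumption, and we need them only when $q$ is a power of two.

**Assumption 1** (polynomial hardness). For every $c$, all large $D$ and all $q\le D^c$, the problem $\mathrm{RLWE}(D,q)$ is $D^c$-hard.

**Assumption 2** (subexponential hardness). For some $\gamma\in(0,1)$, the problem $\mathrm{RLWE}(D,q)$ is $2^{(D/\log q)^\gamma}$-hard whenever $D/\log q$ exceeds a constant.

For suitable Gaussian errors, Assumption 1 is supported by quantum reductions from worst-case problems on ideal lattices [17, 18]. Known lattice-reduction attacks are consistent with Assumption 2 for every $\gamma<1$.

We will use many samples with the same $a$. By the usual hybrid argument, advantage $\alpha$ in distinguishing $(a,as_1+e_1,\dots,as_N+e_N)$ from uniform gives advantage $\alpha/N$ against $\mathrm{RLWE}(D,q)$.

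## 3 Hardness of Pruning via Ring-LWE

Call a target $f$ *nontrivial* if it is $1$-Lipschitz and $\|f(\mathbf x)\|\ge1/n$ somewhere on the unit ball. Every nonzero $f\in\mathcal F$ is nontrivial once $n$ is large.

**Theorem 1.** *Let $n,L\ge2$ and $T\ge nL$, and let $f$ be nontrivial. Suppose an algorithm of size $T$, given a random network of depth $L$ and width at most $n$, finds an $\epsilon$-ticket for $f$ with probability at least $1/n$.*

*(a) Under Assumption 1, for all constants $L$ and $c$ and all sufficiently small $\epsilon$, we have $T>\log^c(1/\epsilon)$.*

*(b) Under Assumption 2, for a constant $C$ depending only on the constants in that assumption,*
$$\log(1/\epsilon)\le L^C\,\log^2(n\log T)\,(\log T)^{1/\gamma}.$$

Part (b) has two consequences at fixed depth. First, at the logarithmic width of [1], every algorithm needs time $\exp(\log^{\gamma-o(1)}(1/\epsilon))$. For $\gamma$ near $1$ this is close to the cost $\exp(O(\log(1/\epsilon)))$ of exhaustive search. Second, polynomial-time algorithms need width $\exp(\Omega(\log^{\gamma/(2\gamma+1)}(1/\epsilon)))$.

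Theorem 1 rests on the following unconditional reduction.

**Theorem 2.** *Let $B\ge\max\{16,N,D,k\}$ be an integer, let $q\ge B^{400k^6}$, and put $\epsilon_0=q^{-D/2}$. Fix $w\in\mathbb R$. Suppose an algorithm of size $T$ is given $\mathbf X\sim U[-1,1]^N$ and, with probability at least $1/B$, lists the terms of a nonconstant integer polynomial $P$ of degree at most $k$ and length at most $B^k$ such that*
$$|P(\mathbf X)-w|\le\epsilon_0 .$$
*Then a circuit of size $\mathrm{poly}(T,B,\log q)$ has advantage at least $B^{-4}$ against $\mathrm{RLWE}(D,q)$.*

The same construction shows that the theorem of [1] can fail for pseudorandom weights.

**Corollary 1.** *Suppose Assumption 2 holds. Fix an architecture with one input, one output, depth $L\ge2$ and width at most $n\ge2$, and let $T\ge nL$. There are a weight distribution $\nu$ and a number $\epsilon$, with $\log T\le\log(1/\epsilon)\le(L\log T)^C$, that have the following properties.*

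1. *No algorithm of size $T$ distinguishes $\nu$ from i.i.d. $U[-1,1]$ weights with advantage $1/T$.*
2. *For every network drawn from $\nu$, the set of $w$ such that $x\mapsto wx$ has an $\epsilon$-ticket has Lebesgue measure at most $\sqrt\epsilon$.*

**Remark 1.** Theorem 2 applies whenever the output at an integer input is a nonconstant integer polynomial in the random weights, of degree at most $L$ and length $n^{O(L)}$, that can be read off from the activation pattern. This allows biases, convolutions and recurrent weight sharing. It also allows the algorithm to flip signs, permute weights or copy them.

**Remark 2.** Some condition on the initialization is necessary. Orseau et al. [5] use a hyperbolic distribution that supplies weights at every scale, and there a greedy algorithm works. Our proof uses that the weights are bounded, that their density is bounded, and that small shifts barely change their law.

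Subsection 3.1 introduces the norms that we use on $R$. Subsection 3.2 turns a Ring-LWE sample into a weight. The remaining proofs are in Appendix A.

### 3.1 Skewed Norms: Counting Algebraic Integers

Put $m=D/2$ and $R_{\mathbb R}=\mathbb R[\xi]/(\xi^D+1)$. Let $\tau_1,\dots,\tau_m$ be the evaluations at the roots of $\xi^D+1$ in the upper half-plane. We use three standard facts.

- The map $(\tau_1,\dots,\tau_m):R_{\mathbb R}\to\mathbb C^m$ is a ring isomorphism that multiplies Euclidean lengths by $\sqrt m$.
- For nonzero $h\in R$, the field norm $\prod_v|\tau_v(h)|^2$ is a positive integer.
- The automorphism $\bar h(\xi)=h(\xi^{-1})$ of $R$ satisfies $\tau_v(\bar h)=\overline{\tau_v(h)}$.

We want to move all the digits of a ring element into its first embedding. To do so, set
$$\rho_1=q^{m-1},\qquad \rho_2=\dots=\rho_m=1/q,\qquad |h|_c=\max_v\frac{|\tau_v(h)|}{\rho_v^{\,c}}\quad(c=0,1,2,\dots).$$
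Note that $\prod_v\rho_v=1$. These norms satisfy
$$|hh'|_{c+c'}\le|h|_c\,|h'|_{c'},\qquad|\bar h|_c=|h|_c,\qquad|h|_1\le q\,|h|_0. \tag{1}$$
Also, $|h|_0$ is at most $D$ times the largest absolute value of a coefficient of $h$.

**Lemma 1.** *(a) For all $c$ and $A>0$, at most $(2A+1)^D$ elements $h\in R$ have $|h|_c\le A$.*

*(b) There is a map $\mathrm{red}$ that assigns to each class in $q^{-1}R/R$ a representative of $|\cdot|_1$-norm at most $D^2$. It is computed by a circuit of size $\mathrm{poly}(D,\log q)$.*

*Proof.* (a) A nonzero $h\in R$ has $\prod_v|\tau_v(h)|\rho_v^{-c}\ge1$, so $|h|_c\ge1$. The open balls of radius $1/2$ around the counted elements are therefore disjoint. They lie in the ball of radius $A+1/2$, and comparing volumes gives the bound.

(b) The image of $R$ in $\mathbb C^m$ has covolume $m^m$. The ball $\{|h|_1\le D\}$ has volume $(\pi D^2)^m>2^Dm^m$. By Minkowski's theorem it contains a nonzero $p\in R$. The coefficients of $p$ have $O(D\log q)$ bits. Since $p$ depends only on $D$ and $q$, we hard-wire it into the circuit.

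Given a class, take its representative $y_0$ with coefficients in $[0,1)$. Compute $y_0/p$ in the field $\mathbb Q[\xi]/(\xi^D+1)$ and round its coefficients down to obtain $h\in R$. Return $y_0-ph$. By (1), its norm is at most $|p|_1\,|y_0/p-h|_0\le D^2$. ∎

### 3.2 Single Weight: From a Ring Element to a Real Number

**Lemma 2** (pseudorandom weights). *Let $B,k,q,\epsilon_0$ be as in Theorem 2. There is a randomized map $\Phi:R_q\to[-2,2]$, whose first $t$ digits are computed by a circuit of size $\mathrm{poly}(t,B,\log q)$, with the following properties.*

*(a) If $y$ is uniform, then $\Phi(y)$ is within total variation distance $B^{-5}$ of $U[-1,1]$.*

*(b) For every $a\in R_q$ there is a set $\mathcal V_a\subset\mathbb R$ with $|\mathcal V_a|\le B^{44k^4D}$ for which the following always holds. If $X_i=\Phi(as_i+e_i)$ with $s_i,e_i$ short, then there are numbers $\tilde X_i$ with $|X_i-\tilde X_i|\le\epsilon_0$ such that*
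$$Q(\tilde{\mathbf X})\in\mathcal V_a$$
*for every integer polynomial $Q$ of degree at most $k$ and length at most $B^{2k}$.*

The bound on $|\mathcal V_a|$ does not grow with $q$, while the error $\epsilon_0$ shrinks as $q$ grows.

*Proof.* **Step 1: The map.** Put $\Lambda=B^7$ and draw $Z\sim U[-1,1]$. Let $z^*\in R_{\mathbb R}$ satisfy $\tau_1(z^*)=\Lambda\rho_1Z$ and $\tau_v(z^*)=0$ for $v\ge2$. From polynomially many digits of $Z$, compute $z\in q^{-1}R$ whose coefficients are within $1/q$ of those of $z^*$. Then $|z-z^*|_0\le D/q$. Set
$$r=\mathrm{red}(y/q-z).$$
From $r$ alone, compute a dyadic rational $\theta$ within $\epsilon_0/2$ of $\operatorname{Re}\tau_1(r)/(\Lambda\rho_1)$. Output $\Phi(y)=Z+\theta$.

**Step 2: Uniform inputs.** We always have $|\theta|\le D^2/\Lambda+\epsilon_0/2\le2B^{-5}$. If $y$ is uniform, the class of $y/q-z$ is uniform for every value of $Z$. Hence $\theta$ is independent of $Z$. Shifting $U[-1,1]$ by $\theta$ changes it by $|\theta|/2$ in total variation, which proves (a).

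**Step 3: Ring-LWE inputs.** Let $u=\mathrm{red}(a/q)$ and $y=as+e$. Modulo $R$, we have $z+r\equiv y/q\equiv su+e/q$. Therefore
$$h:=z+r-su-e/q\in R.$$
Since $|s|_0,|e|_0\le D^3$, Eq. (1) gives
$$|h|_1\le(\Lambda+D)+D^2+D^5+D^3\le2\Lambda .$$
Define $\tilde X=\operatorname{Re}\tau_1(su+h)/(\Lambda\rho_1)$. Using $su+h=z+r-e/q$ and $q\rho_1=1/\epsilon_0$, we obtain
$$|\Phi(y)-\tilde X|\le\frac{\epsilon_0}2+\frac{|\tau_1(z-z^*)|+|\tau_1(e)|/q}{\Lambda\rho_1}\le\frac{\epsilon_0}2+\frac{D+D^3}{\Lambda}\,\epsilon_0\le\epsilon_0 .$$

**Step 4: Counting values.** Let $\lambda=\tau_1(u)/\rho_1$, which depends only on $a$. Applying Step 3 to each sample gives
$$2\Lambda\tilde X_i=\lambda\,\tau_1(s_i)+\bar\lambda\,\tau_1(\bar s_i)+\rho_1^{-1}\,\tau_1(h_i+\bar h_i).$$
Substitute this into $Q$ and expand. Since $\tau_1$ is a ring homomorphism,
$$Q(\tilde{\mathbf X})=\sum_{\alpha+\beta+c\le k}\frac{\lambda^\alpha\bar\lambda^\beta\rho_1^{-c}}{(2\Lambda)^{\alpha+\beta+c}}\;\tau_1(g_{\alpha\beta c}),\qquad g_{\alpha\beta c}\in R. \tag{2}$$
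Every product that contributes to $g_{\alpha\beta c}$ has exactly $c$ factors of the form $h_i+\bar h_i$. By (1),
$$|g_{\alpha\beta c}|_c\le B^{2k}(2D^3+4\Lambda)^k\le B^{10k}.$$
Let $\mathcal V_a$ consist of all real numbers of the form (2) subject to these bounds. By Lemma 1(a), each $g_{\alpha\beta c}$ has at most $B^{11kD}$ possible values. There are $\binom{k+3}3\le4k^3$ triples $(\alpha,\beta,c)$, which proves (b). ∎

**Proof Sketch of Theorems 1 and 2.** If $P(\mathbf X)$ is very close to $w$, then $P-w$ or one of its partial derivatives has a root, in some variable $X_j$, very close to the actual value of $X_j$. We keep $X_j$ truly random and generate the other coordinates with $\Phi$. On Ring-LWE inputs, Lemma 2 leaves few possible roots, and $X_j$ is unlikely to be near any of them. This gives the distinguisher. For Theorem 1, we take $P$ to be the sum over the active paths of the ticket.

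## 4 Upper Bound by Differencing

We now show that efficient pruning does achieve accuracy polynomial in $L$ and $\log n$, measured in bits.

**Theorem 3.** *Let $\epsilon,\delta\in(0,1)$, let $b=\lceil\log(2dl/\min\{\epsilon,\delta\})\rceil$, and let $1\le K\le b$ be an integer. Consider a random network of depth $2Kl$ whose hidden layers have width*
$$n\ge C\,d\,b^2\,2^{7\sqrt{b/K}}.$$
*There is a deterministic polynomial-time algorithm that, with probability at least $1-\delta$ over the network, finds an $\epsilon$-ticket for every $f\in\mathcal F$ given with rational weights.*

For $K=1$ the depth is that of [1], and the width is $d\,(dl/\min\{\epsilon,\delta\})^{o(1)}$. For $K=b$ the width is $O(db^2)$. For a fixed target, Theorem 1(b) shows that depth $b^{\Omega(1)}$ is necessary for such a width.

**Remark 3.** At fixed depth, our bounds on the number of efficiently attainable bits are $\Omega(\log^2n)$ and $O(\log^{2+1/\gamma}n)$. We do not close this gap, and a better version of Theorem 2 cannot close it.

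To see why, apply block reduction [19] with block size $\log B$ to the lattice $\{(\mathbf c,2^t\langle\mathbf c,\mathbf X\rangle):\mathbf c\in\mathbb Z^N\}$. Take $N$ to be a small multiple of $\log^2B/\log\log B$, and $t=\frac12N\log B$. In time $\mathrm{poly}(B)$ this finds a nonzero linear form of length at most $B$ whose value is $2^{-\Omega(\log^3B/\log\log B)}$. So the exponent $3$ is optimal for general integer polynomials.

**Proof Sketch:** Two layers with $2^{O(r)}$ neurons can multiply their input by a number of any prescribed magnitude down to $2^{-r^2}$. We find the required subset by repeatedly pairing nearly opposite values, following the differencing method [11] and Wagner's birthday algorithm [20]. Chaining $K$ such gadgets reaches magnitude $2^{-Kr^2}$, and a greedy expansion then approximates each weight. Sreenivasan et al. [21] used depth in a similar way to generate scales in binary networks. Appendix B contains the proof.

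## 5 Discussion

For the existence of a ticket for a fixed target, a constant number of extra neurons buys one more bit of accuracy. Under subexponential Ring-LWE, an efficient algorithm can use only polylogarithmically many of these bits at fixed depth. The cost of the SubsetSum step in [1] is therefore inherent to pruning, and a constant number of extra layers does not remove it.

Our results have three limitations. They concern the dependence on $\epsilon$: if time polynomial in $1/\epsilon$ is acceptable, exhaustive search implements [1]. The reduction is non-uniform, because we do not know how to find the element $p$ of Lemma 1 efficiently. Finally, the proof needs the output to be piecewise polynomial in the weights, so it does not cover activations such as $\tanh$. It would be interesting to remove the last two restrictions, and to base Theorem 2 on LWE without ring structure.

## Appendix A: Proof of the lower bound

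### A.1 Proof of Theorem 2

Let $\eta$ be the power of two with $\epsilon_0^{1/(2k)}\le\eta<2\epsilon_0^{1/(2k)}$. Then
$$\eta^k\ge\sqrt{\epsilon_0},\qquad\eta\le2B^{-100k^5D}. \tag{3}$$
Suppose $Q$ has degree at most $k$ and, apart from its constant term, length at most $B^{2k}$. For $\mathbf Y,\mathbf Y'\in[-3,3]^N$ with $\|\mathbf Y-\mathbf Y'\|_\infty\le2\epsilon_0$, we have
$$|Q(\mathbf Y)-Q(\mathbf Y')|\le2k\,3^{k-1}B^{2k}\epsilon_0\le B^{4k}\epsilon_0\le\eta^k/4 . \tag{4}$$
The last step uses $\epsilon_0^{-1/2}\ge q$.

Since the algorithm sometimes succeeds, $|w|\le B^k+1$. Fix a dyadic rational $\hat w$ within $\epsilon_0$ of $w$, with $O(D\log q)$ digits. Let $\hat{\mathbf X}$ be $\mathbf X$ truncated to $\lceil\log(1/\epsilon_0)\rceil$ binary places.

**Step 1: Success singles out a variable.** Let $P$ be an output that meets the conditions on degree and length, and let $k'\ge1$ be its degree. Take its first monomial of degree $k'$, with variable indices $j_1,\dots,j_{k'}$ listed with repetition. Define
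$$Q_0=P-\hat w,\qquad Q_i=\partial_{j_i}Q_{i-1}.$$
Ignoring $\hat w$, each $Q_i$ is an integer polynomial of length at most $k^kB^k\le B^{2k}$. The last one, $Q_{k'}$, is a nonzero integer. So there is a first index $i$ with $|Q_i(\hat{\mathbf X})|\ge\eta^{k'-i}$.

If $i\ge1$, call $j_i$ the *pivot*. In that case, writing $t=k'-i\le k-1$,
$$|Q_{i-1}(\hat{\mathbf X})|<\eta^{t+1},\qquad|\partial_{j_i}Q_{i-1}(\hat{\mathbf X})|\ge\eta^t. \tag{5}$$
The pivot can be computed in exact rational arithmetic.

When the algorithm succeeds, (4) gives $|Q_0(\hat{\mathbf X})|\le2\epsilon_0+\eta^k/4<\eta^{k'}$, so a pivot exists. Since $N\le B$, some fixed index $j$ is the pivot with probability at least $B^{-2}$. We hard-wire this $j$.

**Step 2: The distinguisher.** Given $(a,y_1,\dots,y_N)$, draw $X_j\sim U[-1,1]$ afresh. Obtain every other coordinate by applying $\Phi$ to the corresponding $y$, with independent randomness. Reject if some coordinate is outside $[-1,1)$. Otherwise run the algorithm, and accept exactly when it outputs a nonconstant polynomial of the permitted degree and length whose pivot is $j$. This circuit has size $\mathrm{poly}(T,B,\log q)$.

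On uniform inputs, Lemma 2(a) shows that it accepts with probability at least $B^{-2}-B^{-4}$.

**Step 3: Ring-LWE inputs are rarely accepted.** Condition on $a$. Take the numbers given by Lemma 2(b) for the coordinates other than $j$, and set $\tilde X_j=X_j$. Then $\|\tilde{\mathbf X}-\hat{\mathbf X}\|_\infty\le2\epsilon_0$.

Suppose the circuit accepts. Let $F$ be the univariate polynomial obtained from $Q_{i-1}$ by fixing every variable except the $j$-th at its value in $\tilde{\mathbf X}$. By (4) and (5),
$$|F(X_j)|\le\tfrac54\eta^{t+1},\qquad|F'(X_j)|\ge\tfrac34\eta^t.$$
Thus $F$ is nonconstant and $|F(X_j)|\le2\eta|F'(X_j)|$. Away from the roots, $F'(x)/F(x)=\sum_\omega(x-\omega)^{-1}$, where $\omega$ runs over the complex roots with multiplicity. Hence $X_j$ is within $2k\eta$ of a root of $F$.

By Lemma 2(b), every coefficient of $F$ lies in $\mathcal V_a$, except that the constant term may lie in $\mathcal V_a-\hat w$. So $F$ belongs to a family, determined by $a$, of at most
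$$2|\mathcal V_a|^{k+1}\le2B^{88k^5D}$$
nonconstant polynomials. Each has at most $k$ roots, and $X_j$ is uniform and independent of $a$. By (3), the acceptance probability is at most
$$2B^{88k^5D}\cdot k\cdot2k\eta\le8k^2B^{-12k^5D}\le B^{-4}.$$

**Step 4: Conclusion.** The advantage is at least $B^{-2}-2B^{-4}\ge B^{-3}$. The hybrid argument loses a factor $N\le B$, leaving $B^{-4}$. ∎

### A.2 From a ticket to a polynomial

**Lemma 3.** *In the setting of Theorem 1, suppose $3n^2\epsilon\le\epsilon_0<1$, and let $\mathbf X$ be the vector of weights. There are a fixed real number $w$ and an algorithm of size $\mathrm{poly}(T,n^L,\log(1/\epsilon_0))$ with the following property. With probability at least $1/n$, it lists an integer polynomial $P$ of degree exactly $L$ and length at most $2n^{L+2}$ such that $|P(\mathbf X)-w|\le\epsilon_0$.*

*Proof.* Some output coordinate $o$ has $|f_o|\ge n^{-3/2}$ at a point of the unit ball. Round the coordinates of that point toward zero, to multiples of $1/(2n^2)$. The point stays in the ball and moves by at most $n^{-3/2}/2$. Write the result as $\mathbf z/(2n^2)$, so that $\mathbf z$ is an integer vector with $\|\mathbf z\|_\infty\le2n^2$. Put $w=2n^2f_o(\mathbf z/(2n^2))$. Then $|w|\ge1$.

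By positive homogeneity, any $\epsilon$-ticket $\hat g$ satisfies $|\hat g_o(\mathbf z)-w|\le2\epsilon_0/3$.

Run the pruning algorithm. Truncate the weights to a precision $\zeta\le\epsilon_0/(12Ln^{L+2})$, and evaluate the truncated subnetwork at $\mathbf z$. Call a path from an input to $o$ *active* if all its edges are kept and all its hidden neurons have positive value in this evaluation. Output
$$P=\sum_{\text{active paths}}z_{\text{start of the path}}\prod_{\text{edges }e\text{ of the path}}X_e .$$
There are at most $n^L$ paths, so $P$ has length at most $2n^{L+2}$.

At the truncated weights, $P$ equals the output of the truncated subnetwork. Restoring the true weights changes each of these two quantities by at most $2Ln^{L+2}\zeta\le\epsilon_0/6$. For the network, this follows by changing one layer at a time, since each matrix has $\ell_\infty$ operator norm at most $n$.

Hence $|P(\mathbf X)-w|\le\epsilon_0$ whenever a ticket is found. In that case $P\ne0$, because $|w|>\epsilon_0$, and so $P$ is homogeneous of degree $L$. ∎

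### A.3 Proof of Theorem 1

Take $k=L$ and $q=B^{400L^6}$, where $B\ge\max\{16,Ln^4,D\}$ is a power of two. There are at most $Ln^2\le B$ weights, and $2n^{L+2}\le B^L$. Combining Lemma 3 and Theorem 2 gives the following statement.

$(\ast)$ *If $3n^2\epsilon\le q^{-D/2}$, then a circuit of size $\mathrm{poly}(T,n^L,B)$ has advantage at least $B^{-4}$ against $\mathrm{RLWE}(D,q)$.*

**Part (a).** Put $b=\log(1/\epsilon)$ and suppose $T\le b^c$. Let $B$ be the least power of two above $b^{4c+1}$. Let $D$ be the largest power of two with $D\log q\le b$. For large $b$, we have $\sqrt b\le D\le B$ and
$$q^{-D/2}\ge\sqrt\epsilon\ge3n^2\epsilon .$$
In $(\ast)$, the modulus, the circuit size and the inverse advantage are then all polynomial in $D$. This contradicts Assumption 1.

**Part (b).** Let $B$ be the least power of two above $(nL\log T)^{C_1}$. Since $T\ge nL$, both $B^4$ and the circuit size in $(\ast)$ are at most $2^{C_2L\log T}$, for some $C_2=\Theta(C_1)$. Let $D$ be the least power of two above
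$$(C_2L\log T)^{1/\gamma}\log q .$$
The number $D$ grows polynomially in $C_1$, while $B$ grows exponentially. So a large constant $C_1$ ensures that $D\le B$ and that $D/\log q$ exceeds the constant in Assumption 2.

That assumption now rules out the circuit in $(\ast)$. Therefore
$$\log\frac1\epsilon<\frac D2\log q+\log(3n^2)=O\!\left(L^{12+1/\gamma}\,\log^2(nL\log T)\,(\log T)^{1/\gamma}\right).$$
Since $L\ge2$, this is at most the claimed bound for a suitable $C$. ∎

### A.4 Proof of Corollary 1

Let $B$ be the least power of two above $T^{C_1}$. Define $k$, $q$ and $D$ from $B$ as in part (b) above, and put $\epsilon=q^{-D/2}$. This $\epsilon$ is in the stated range. Let $\nu$ be the law of $(\Phi(as_i+e_i))_{i\le N}$, where $N\le T^2$ is the number of weights.

Suppose a test of size $T$ has advantage $1/T$. By Lemma 2(a) and the hybrid argument, it yields a circuit of size $\mathrm{poly}(B)$ with advantage at least $(1/T-NB^{-5})/N\ge B^{-4}$ against $\mathrm{RLWE}(D,q)$. This contradicts Assumption 2 and proves the first claim.

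The value of any subnetwork at $x=1$ is $P(\mathbf X)$, for a path polynomial $P$ of length at most $n^L$. By Lemma 2(b) and (4), this value is within $B^{4L}\epsilon$ of $\mathcal V_a$. The set of $w$ that have an $\epsilon$-ticket therefore has measure at most
$$4B^{4L}\epsilon\cdot B^{44L^4D}\le\sqrt\epsilon,$$
because $\epsilon^{-1/2}=B^{100L^6D}$. ∎

## Appendix B: Proof of the upper bound

### B.1 Reaching a single scale

We first describe the algorithm with exact arithmetic. Finite precision is handled at the end.

**Lemma 4.** *Let $r\ge1$ be an integer and $H\ge C\,2^{7r}\log(2/\delta)$. Let $u_h,v_h$, for $h\le H$, be i.i.d. samples from $U[-1,1]$. There is a deterministic procedure with $\mathrm{poly}(H)$ steps for which the following holds with probability at least $1-\delta$. Given any $t\in[2^{-r^2},1]$ and either sign, it finds $S\subseteq\{h:u_h>0\}$ with*
$$\pm\sum_{h\in S}u_hv_h\in[t,2t].$$

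*Proof.* Let $s_0$ be the least power of two above $C'(r+\log(2/\delta))$, for a large constant $C'$. A *list at scale $\rho$* is a family of disjoint index sets whose sums are i.i.d. $U[-\rho,\rho]$, conditionally on the selections made so far.

**Step 1: The first list.** Keep the index $h$ if $u_h\ge1/2$ and $|u_hv_h|\le1/2$. This has probability at least $1/8$. Conditioning on $u_h$ shows that a kept product is uniform on $[-1/2,1/2]$. By a Chernoff bound, we obtain a list of size $32^r2^rs_0$ at scale $1/2$, except with probability $e^{-\Omega(s_0)}$.

**Step 2: One round of pairing.** Take a list at scale $\rho$ whose size $s\ge2^rs_0$ is a power of two. Let $G\le2^r$ be a power of two. Divide $[-\rho,\rho]$ into $2G$ buckets of length $\ell=\rho/G$. Except with probability $2Ge^{-s_0/16}$, every bucket has at least $s/(4G)$ members. Match the first $s/(4G)$ members of each positive bucket with those of its mirror image. This gives $s/4$ pairs.

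Given the bucket assignments, the offsets $A,A'$ of a pair from their bucket centers are independent and uniform on $[-\ell/2,\ell/2]$. The sum of the pair is $A+A'$. Keep the pair if $|A|\le\ell/4$ and $|A+A'|\le\ell/4$. This has probability $1/4$, and conditioning on $A$ shows that a kept sum is uniform on $[-\ell/4,\ell/4]$.

Except with probability $e^{-s/128}$, we thus obtain a list of size $s/32$ at scale $\rho/(4G)$.

**Step 3: Hitting the interval.** One round can divide the scale by any of $2^2,\dots,2^{r+2}$. So, within $r$ rounds, we can produce a list of size at least $s_0$ at any one of the scales $2^{-3},\dots,2^{-r^2-3}$. Except with probability $e^{-\Omega(s_0)}$, such a list has at least $32$ members in $(\rho/2,\rho]$ and at least $32$ in $[-\rho,-\rho/2)$. A union bound over scales, rounds and buckets makes the total failure probability at most $\delta$.

Given $t$, choose the scale $\rho\in(t/16,t/8]$. Add such members of the required sign until the absolute sum first reaches $t$. At most $32$ are needed, and the final absolute sum is at most $2t$. ∎

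A *gadget* consists of a source neuron, $H$ hidden neurons and a sink neuron, with incoming weights $u_h$ and outgoing weights $v_h$. Keeping only the outgoing edges in $S$ sends the source value $x$ to $\big(\sum_{h\in S}u_hv_h\big)\sigma(x)$. Applying the lemma to $-u_h$ gives the same with $\sigma(-x)$. Only outgoing edges depend on $S$, so several sinks can share the hidden neurons.

### B.2 Proof of Theorem 3

**Step 1: Lanes.** We use $2K$ layers for each target matrix $\mathbf W$. For each input coordinate $i$, each sign and each $j\le b$, reserve a separate *lane* of $K$ consecutive gadgets acting on $\sigma(\pm x_i)$. The last gadget of each lane has all output neurons of the block as sinks. Delete every other edge.

Put $r=\lceil\sqrt{b/K+2}\rceil$. In the whole network there are at most $2dbl(K+d)=2^{O(b)}$ pairs of a gadget and a sink. With $H=Cb\,2^{7r}$, Lemma 4 holds for all of them with probability at least $1-\delta/2$. The width used is $2dbH=O(db^22^{7\sqrt{b/K}})$.

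In lane $j$, let $t_s=2^{-\lfloor js/K\rfloor}$. We keep the product of the first $s$ multipliers in $[t_s,2t_s]$. This holds for $s=0$. If the current product is $c\in[t_{s-1},2t_{s-1}]$, apply Lemma 4 with
$$t=t_s/c\in[2^{-b/K-2},1].$$
We use positive multipliers before the last gadget, so the intermediate ReLUs have no effect. Thus lane $j$ offers each output a coefficient of either sign, with magnitude in $[2^{-j},2^{1-j}]$. It also offers the coefficient zero.

**Step 2: Approximating a weight.** Start with the residual $W_{oi}\in[-1,1]$ and process $j=1,\dots,b$. Before step $j$, the residual has magnitude at most $2^{1-j}$. If its magnitude exceeds $2^{-j}$, subtract the coefficient of the same sign from lane $j$. Afterwards the magnitude is at most $2^{-j}$.

Do the same with $-W_{oi}$ on the lanes of $\sigma(-x_i)$. The block then computes $\mathbf W^+\sigma(\mathbf x)-\mathbf W^-\sigma(-\mathbf x)$, where both matrices are entrywise within $2^{-b}$ of $\mathbf W$. Its distance from $\mathbf W\mathbf x$ is at most
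$$d\,2^{-b}\|\mathbf x\|\le\frac\epsilon{2l}\|\mathbf x\| .$$

**Step 3: Approximating the network.** We propagate errors as in [1]. Let $E_i$ be the largest error on the unit ball after $i$ blocks. The target layers are $1$-Lipschitz and fix the origin, so
$$E_i\le E_{i-1}+\frac\epsilon{2l}(1+E_{i-1}).$$
Hence $E_l\le e^{\epsilon/2}-1<0.7\epsilon$.

**Step 4: Finite precision.** Run the procedure in rational arithmetic, on weights truncated to polynomially many digits. Building the lists involves polynomially many comparisons. Each compares a fixed threshold with a random quantity whose conditional density is at most $2^{O(b)}$. With enough digits, all of them have the same outcome as on the true weights, except with probability $\delta/2$.

The remaining steps are exact for the truncated network, and they work for every target. With polynomially many digits, restoring the true weights changes the output of any subnetwork on the unit ball by at most $0.3\epsilon$. The result is an $\epsilon$-ticket. ∎
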